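# Linearized One-Asset HANK Models Are Approximately Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor methods for estimating heterogeneous-agent models presume that the micro data these models generate are close to low rank. We prove this for the linearized one-asset incomplete-markets model with CRRA utility, impatient households, a nonnegative interest rate, and bounded income and assets. For any moving-average process of prices, $N$ common factors reproduce every household's consumption policy up to a residual variance of order $1/N$, scaled by the variance of prices and the household's exposure to them. Exposure to income shocks is at most the ratio of the highest to the lowest income, whatever the discount factor, the persistence of shocks or the number of idiosyncratic states. The rate is sharp. Up to logarithms, and on average across households, it extends to realized consumption. In a determinate general equilibrium with VAR(1) shocks, a dynamic factor model with $2N$ additional states has relative mean square error $O(1/N)$. The constant depends only on an equilibrium multiplier, risk aversion, the income ratio, the gross interest rate and a ratio of interest to impatience.

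## 1 Introduction

The state of a heterogeneous-agent model is a distribution, yet simulations of such models keep turning out to have few dimensions. Krusell and Smith (1998) found this for aggregates. Iao and Selvakumar (2024) find it for entire cross-sections in four different models, and build on it an estimator that replaces the structural model with a small dynamic factor model (DFM). Approximate low rank is their maintained assumption, and they note that it lacks a theoretical guarantee. They derive an exact DFM when the equilibrium Jacobians commute with the time shift, a condition that they expect most models to violate.

For a fixed model with decaying impulse responses, some finite rank always works, since one can keep enough lagged shocks. But that rank grows without bound as households become patient and shocks persistent. With three shocks and the customary 300 lags it is 900, three times the size of the cross-section in Iao and Selvakumar (2024). The real question is whether the rank can be bounded *independently of the model's time horizons*.

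This paper shows that it can, for the linearized one-asset model under Assumptions 1 and 2 below. There are four results.

1. With $N$ explicit factors, the residual variance of every household's consumption policy is $O(1/N)$ (Theorem 1). With one income input it is at most $4(\bar y/\underline y)^2/N$ times the variance of that input, where $\bar y/\underline y$ is the ratio of the highest to the lowest income. Nothing is assumed about how prices are determined.
2. The rate $1/N$ cannot be improved, even with log utility, a uniform transfer and a single shock (Theorem 2).
3. Up to logarithms, the rate carries over to the average error in realized consumption, which includes the effect of shocks on accumulated wealth (Theorem 3).
4. A determinate equilibrium with VAR(1) shocks is close to a finite-state DFM (Theorem 4). The error is controlled by an equilibrium multiplier times a singular value of a Hankel matrix of intertemporal marginal propensities to consume (MPCs). We bound these singular values independently of the horizon.

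The economic force is consumption smoothing. The Euler equation keeps a household from concentrating its response on one distant date. Its frequency response therefore has bounded quadratic variation, and it can distinguish only a few frequency bands of prices.

**Existing results.** Reiter (2010) and Ahn et al. (2018) reduce given linearized models numerically with tools from control theory, and Bayer, Born and Luetticke (2024) explain informally why large reductions are possible. Error bounds from control theory (Glover 1984) are stated in terms of singular values and do not say why those should be small in an economy. Chipeniuk, Katz and Walker (2014) prove approximate aggregation in a finite-horizon growth model under restrictions on employment risk. We know of no earlier horizon-free bound on the rank of micro data.

Several ingredients are borrowed. The formula for consumption responses is the prudence-adjusted present value of Farhi, Olivi and Werning (2022). The decomposition of Jacobians is that of Auclert et al. (2021), and intertemporal MPCs and sequence-space determinacy are studied by Auclert, Rognlie and Straub (2023, 2024). Lemma 1 is an explicit form of a classical Besov embedding (Peetre 1976), used in the manner of Birman and Solomyak (1967). Theorem 4 relies on Hankel-norm approximation and a small-gain argument.

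**Application.** We illustrate Theorem 4 with a regional Keynesian cross. If the local spending share is small enough, the multiplier is below one and the bound is fully explicit.

Section 2 sets out the framework and the cross-sectional results. Section 3 turns to general equilibrium. Section 4 discusses scope, and Section 5 concludes. Proofs are in the appendix.

## 2 Approximation framework

### 2.1 Model

**Households.** A household has discount factor $\beta$ and constant relative risk aversion $\sigma>0$. Its state is $x=(a,e)$, where $a\ge0$ denotes assets and $e$ is an exogenous Markov process of any dimension. Its constraints are
$$c+a'=Ra+y(e)+\sum_{p\in\mathcal P}\iota_p(x)\,p_t,\qquad a'\ge0 .$$
Here $\mathcal P$ is a finite set of aggregate inputs, measured as deviations from steady state. An *income input* has incidence $\iota_p(e)$, scaled so that $|\iota_p|\le\bar y$. Examples are the log wage ($\iota_p=y$), transfers and income dispersion. The *return input* $r$ has $\iota_r(x)=a$.

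Let $c(x)$ and $a'(x)$ be the steady-state policies, and let $Pf(x)=E[f(x')\mid x]$ be the induced transition operator.

**Assumption 1.**

1. $R\ge1$, $\beta R<1$, and $0<\underline y\le y(e)\le\bar y$.
2. The state space is a standard Borel set that is closed under $P$, has bounded assets, and carries an invariant distribution $\mu$.
3. The policy $c$ is bounded away from zero and satisfies $c^{-\sigma}\ge\beta R\,Pc^{-\sigma}$, with equality where $a'>0$.

**Assumption 2.** Each input is a one-sided moving average, with square-summable coefficients, of a vector $\epsilon_t$ of i.i.d. shocks with mean zero and identity covariance. These shocks are independent of idiosyncratic states, and $E_t$ conditions on their history.

Assumption 2 allows news shocks and long memory. For a random variable, $\|\cdot\|$ denotes the root mean square over aggregate shocks. We use the constants
$$\Theta=\frac{\bar y}{\underline y},\qquad \lambda=(\beta R)^{1/\sigma},\qquad \chi=\frac{1-\lambda/R}{1-\lambda}.$$
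The constant $\chi$ equals one when $R=1$. Otherwise it is about $1+\sigma\log R/|\log\beta R|$. It is a ratio of rates, so it stays bounded when the period is shortened and all horizons diverge.

**Linearization.** Let $m(x)\in(0,1]$ be the MPC out of cash on hand, and set $\varphi=c^{-\sigma-1}m$. Differentiating the Euler equation gives
$$\varphi=\beta R^2(1-m)P\varphi\ \text{ where }a'>0,\qquad m=1\ \text{ where }a'=0. \tag{1}$$
We take $m$ to be a solution of (1) that is bounded away from zero. Appendix A.1 shows that one exists.

The first-order policy changes at a fixed state satisfy $dc_t+da_t=\sum_p\iota_pp_t$. Where $a'=0$, $da_t=0$. Where $a'>0$,
$$c^{-\sigma-1}dc_t=\beta R\,P\big[c^{-\sigma-1}E_t\,dc_{t+1}\big]+\beta R^2(P\varphi)\,da_t-\frac{c^{-\sigma}}{\sigma R}E_tr_{t+1}. \tag{2}$$
All our results concern the bounded solution of this linear system. It has the form
$$dc_t(x)=\sum_{p\in\mathcal P}\sum_{s\ge0}k^p_s(x)\,E_tp_{t+s}. \tag{3}$$
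As in Iao and Selvakumar (2024), the observable is log consumption at fixed states, $\hat c_t(x)=dc_t(x)/c(x)$.

### 2.2 The cross-section of policies

**Definition 1.** The *envelope mass* of a sequence $k$ of scalars or vectors is $L(k)=\sum_{s\ge0}\sup_{u\ge s}|k_u|$. The *exposure* of household $x$ to input $p$ is $L_p(x)=L(k^p(x))/c(x)$.

If $k^p_s(x)$ is nonnegative and decreasing in $s$, exposure is simply the response of log consumption to a permanent unit change in $p$.

**Proposition 1.** Under Assumption 1, $L_p(x)\le\Theta$ for every income input and every $x$. Moreover, $L_r(x)\le\max(1,1/\sigma)\,\tau(x)$, where $(\tau(x)-1)/(\sigma R)$ is the size of the substitution effect on log consumption of a permanent unit rise in the return.

Exposure to income thus does not grow with the planning horizon. The bound on exposure to the return grows only in step with the substitution effect itself.

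**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every $n\ge1$ there are a vector $f_t$ of $N=2n|\mathcal P|$ factors, determined by the input process alone, and loadings $G(x)$ such that, for every $x$,
$$\|\hat c_t(x)-G(x)f_t\|\le\sqrt{\frac2n}\;\sum_{p\in\mathcal P}L_p(x)\,\|p_t\| .$$

To construct the factors, split the spectrum of each input into $n$ bands of equal variance. Each band contributes the date-$t$ expectations of two series: the band-passed input, and the same series shifted by a quarter cycle.

**Corollary 1.** Under the same assumptions, take any states $x_1,\dots,x_M$ and any $T$. The singular values $s_1\ge s_2\ge\cdots$ of the $M\times T$ data matrix $[\hat c_t(x_i)]$ satisfy
$$\frac1{MT}\,E\sum_{j>2n|\mathcal P|}s_j^2\le\frac2n\cdot\frac1M\sum_{i=1}^M\Big(\sum_pL_p(x_i)\|p_t\|\Big)^2 .$$

These bounds are relative to the variance of inputs. They become bounds on $R^2$ when consumption inherits part of that variance. Suppose the log wage is the only input and a share $\eta>0$ of households has $a=a'=0$. Those households have $\hat c_t=p_t$. Hence $N=2n$ factors explain at least a fraction $1-4\Theta^2/(\eta N)$ of $\int\|\hat c_t\|^2d\mu$.

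### 2.3 How large must $N$ be?

**Theorem 2.** For every $N\ge1$ there is an economy satisfying Assumptions 1 and 2 in which, for any $N$ factors and any loadings,
$$\int\|\hat c_t(x)-G(x)f_t\|^2\,d\mu(x)\ge\frac1{17N}.$$
The economy has log utility, $R=1$ and $\Theta=3$. Its only input is a uniform transfer with unit variance, driven by a single shock.

In the example, planning horizons are spread over many scales. Each household smooths away the fluctuations that are fast relative to its own horizon. The cross-section then behaves like a random walk indexed by the logarithm of the horizon.

Together, Theorems 1 and 2 show that for a unit-variance income input and $\Theta\le3$, the worst-case number of factors needed for a small root mean square error $\varepsilon$ is of exact order $\varepsilon^{-2}$.

### 2.4 The distribution of realized consumption

Surveys also record how shocks move consumption through accumulated wealth. Let $\xi=(x_t,x_{t-1},\dots)$ be the history of states that a household would have had without aggregate shocks, and let $E_\xi$ average over the stationary population. A change in its assets is carried forward at rate $R(1-m)$ and consumed at rate $Rm$. The total first-order change in its consumption is therefore
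$$Dc_t(\xi)=dc_t(x_t)+\sum_{j\ge1}w_j\,da_{t-j}(x_{t-j}),\qquad w_j=Rm(x_t)\prod_{u=1}^{j-1}R\big(1-m(x_{t-u})\big). \tag{4}$$
Define $g_j(x)=E_\xi[w_j\mid x_{t-j}=x]$. This intertemporal MPC is the expected spending, $j$ periods later, out of one extra unit saved in state $x$.

**Proposition 2.** Under Assumption 1, for every $x$ and $j\ge1$,
$$\sum_{i\ge1}g_i(x)\le R\chi,\qquad g_j(x)\le\frac{R\chi K_*}{j},\qquad\text{where }K_*=16+4(\sigma+1)(2\Theta)^{\sigma+1}.$$

The second inequality rules out delayed spikes in spending. It needs no mixing condition on income or wealth.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and let $B_p=\sup_x\big(|\iota_p(x)|+c(x)L_p(x)\big)$. For every $N=2^h$ with $h\ge1$ there are $N|\mathcal P|$ factors $f_t$ and loadings $G(\xi)$ such that
$$E_\xi\|Dc_t(\xi)-G(\xi)f_t\|\le23\,R(1+\chi)\,\frac{(\log_22N)^2}{\sqrt N}\sum_pB_p\|p_t\| .$$

For smooth $\phi$, the first-order change in the cross-sectional mean of $\phi(c)$ is $E_\xi[\phi'(c(x_t))Dc_t]$. One set of factors therefore approximates all such statistics with $|\phi'|\le1$ at once, with the same error bound.

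## 3 Dynamic factor representation of general equilibrium

The factors above need not follow a finite-order autoregression. Nor can they under Assumption 2 alone, since a hand-to-mouth household inherits whatever dynamics its income has. We now close the model.

### 3.1 Solution in sequence space

Let $X_t$ be a finite vector of aggregates that includes the inputs. Let $C_t=E_\xi[\zeta(e_t)Dc_t]$ be a vector of consumption aggregates, with weights of Euclidean norm $|\zeta(e)|\le1$. The equilibrium conditions are
$$A_{-1}X_{t-1}+A_0X_t+A_1E_tX_{t+1}+A_CC_t=A_zz_t,\qquad z_t=\rho z_{t-1}+\Sigma\epsilon_t, \tag{5}$$
where $z_t\in\mathbb R^{n_z}$ and the matrix $\rho$ is stable. Phillips curves, Taylor rules and fiscal rules take this form.

On square-summable sequences indexed by $t\ge0$, let $F$ be the forward shift, $(Fv)_t=v_{t+1}$, and let $S$ be its adjoint. Let $J^c$ and $J^a$ map a path of $X$ to the paths of $dc$ and $da$ in $L^2(\mu)$. By (3), both commute with $F$. By (4),
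$$C_t=\int\zeta\,dc_t\,d\mu+\sum_{j\ge1}\mathbf g_j\,da_{t-j},\qquad \mathbf g_jv=E_\xi\big[\zeta(e_t)\,w_j\,v(x_{t-j})\big].$$
Write $Z$ for integration against $\zeta\,d\mu$, and $\mathcal T$ for the strictly lower triangular Toeplitz operator with entries $\mathbf g_{t-u}$. The impulse response $\psi^i$ of $X$ to shock $i$ solves $\mathbf H\psi^i=(A_z\rho^t\Sigma_i)_{t\ge0}$, where $\Sigma_i$ is column $i$ of $\Sigma$ and
$$\mathbf H=A_{-1}S+A_0+A_1F+A_C(ZJ^c+\mathcal TJ^a). \tag{6}$$

**Assumption 3 (determinacy).** The responses $\psi^i$ exist in $\ell^2$, $\mathbf H$ is injective, and $\ell^2=\operatorname{range}\mathbf H\oplus\mathcal L$ for a finite-dimensional subspace $\mathcal L$ with $F\mathcal L\subset\mathcal L$.

If $\mathbf H$ is invertible, take $\mathcal L=\{0\}$. The assumption also covers the case where $R>1$ and Walras's law confines the range by one present-value restriction. Then $\mathcal L$ is spanned by a sequence proportional to $R^{-t}$.

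Define $\mathbf H^-(\mathbf Hv+l)=v$ for $l\in\mathcal L$. This operator is bounded by the open mapping theorem. With $J=(J^c,J^a)$, the *equilibrium multiplier* is the operator norm
$$\kappa=\|J\,\mathbf H^-A_C\| .$$
It is the largest response of household policies to a unit path of autonomous spending. The memory of the household block is summarized by the Hankel operator $\Gamma=(\mathbf g_{i+j+1})_{i,j\ge0}$, which depends only on the steady state.

### 3.2 The approximating model

Let $Y_t=(dc_t,da_t)$ be the cross-section of policies, with $\|Y_t\|^2=E\int|Y_t(x)|^2d\mu$.

**Theorem 4.** Suppose Assumptions 1 and 3 hold and the inputs solve (5). For every $N\ge1$ and $s>s_{N+1}(\Gamma)$ there is a stable DFM
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf C\epsilon_{t+1},\qquad\widetilde Y_t=\mathbf G\mathbf x_t,$$
with at most $n_z+\operatorname{rank}A_{-1}+2N$ states, such that
$$\|Y_t-\widetilde Y_t\|\le2\kappa s\,\|Y_t\| .$$
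The choice $s=R\chi\sqrt{K_*/N}$ is always admissible, and gives
$$\|Y_t-\widetilde Y_t\|^2\le\frac{4\kappa^2R^2\chi^2K_*}{N}\,\|Y_t\|^2 .$$

The first $n_z+\operatorname{rank}A_{-1}$ states account for the shocks and the lagged aggregates. The other $2N$ replace the wealth distribution.

The proof relaxes the commutability condition of Iao and Selvakumar (2024). For a finite-state solution, $\mathbf H$ need not commute with $F$. It is enough that $F\mathbf H-\mathbf HF$ take values in a finite-dimensional $F$-invariant space. Proposition 2 implies that $\mathbf H$ is always close to an operator with this property.

**Corollary 2.** In the setting of Theorem 4, take $s=R\chi\sqrt{K_*/N}$.

1. Suppose $\epsilon_t$ is Gaussian, $M$ states are drawn from $\mu$, and $\hat c_t$ is observed at these states for $T$ periods with independent $N(0,\sigma_v^2)$ errors. The expected log-likelihood of the DFM falls short of the true one by at most $2\kappa^2s^2\|Y_t\|^2/(\sigma_v\underline y)^2$ per observation, uniformly in $M$ and $T$.
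2. If $\kappa s<1/2$, there are at most $n_z+\operatorname{rank}A_{-1}+2N(1+|\mathcal P|)$ factors such that, for every $x$,
$$\|\hat c_t(x)-G(x)f_t\|\le\frac{3R\chi\sqrt{K_*}}{N}\,\|\mathbf H^-A_C\|\,\|Y_t\|\sum_pL_p(x).$$

With a fixed number of VAR(1) shocks and bounded multipliers, equilibrium thus improves the residual variance of Theorem 1 from order $1/N$ to order $1/N^2$.

### 3.3 Illustration with a regional Keynesian cross

Consider a region that takes $R$ as given, with mean income normalized to one. Labor income moves in proportion to output $X_t$, so $\iota=y$. A share $\vartheta$ of consumption falls on local goods, so that $X_t=\vartheta C_t+z_t$ with $\zeta=1$.

**Proposition 3.** Suppose Assumption 1 holds, and let $B_0=\|y\|_{L^2(\mu)}+\|c\|_{L^2(\mu)}$. If $0\le\vartheta(1+R\chi)B_0\le1/2$, then Assumption 3 holds and $\kappa<1$.

In this economy, $2N+1$ states give a relative mean square error of at most $4R^2\chi^2K_*/N$, for any persistence of the demand shock and of income.

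## 4 Robustness and extension

**Borrowing.** A limit $\underline a<0$ that is tighter than the natural limit is covered by measuring assets from $\underline a$. Income becomes $y+(R-1)\underline a>0$, and the return contributes an additional income input with constant incidence.

**Other models.** Theorem 1 uses only representation (3). The first bound of Theorem 4 uses only decomposition (6) and determinacy. Both therefore apply to other linearized blocks of these forms, with $L_p$ and $\Gamma$ computed numerically. The horizon-free bounds on these objects, however, use the Euler equation. A pure delay of $n$ periods has $n$ Hankel singular values equal to one, so some such structure is needed.

**What is not claimed.** The results are first-order, worst-case guarantees. They do not imply that three factors suffice in a given calibration, or that the singular values have a gap. We do not bound $\kappa$ for all closures, and we do not know whether the rates in Theorems 3 and 4 are optimal. Finally, the DFM of Theorem 4 may have more states than shocks. Its likelihood can be evaluated with the Kalman filter, but we make no claim about replacing it with a first-order VAR in observables.

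## 5 Conclusion

In the linearized one-asset model with bounded income and assets, approximate low rank follows from household optimization. Consumption smoothing limits both how finely households distinguish future dates and how sharply past saving can reappear as spending. The first property bounds the number of factors in the cross-section, at a sharp rate. The second, given the equilibrium multiplier, bounds the number of states. Whether similar bounds hold with illiquid assets or lumpy adjustment remains open.

## Appendix A. Proofs

### A.1 Preliminary bounds

We show that
$$c\ge\underline y,\qquad m\ge\underline m:=1-\lambda/R,\qquad R(1-m)\le\lambda. \tag{A.1}$$
These facts are familiar, and we include proofs for completeness.

Where $a'=0$, $c\ge\underline y$. Elsewhere the Euler equation gives $c\ge(\inf c)/\lambda$. Since $\lambda<1$ and $\inf c>0$, it follows that $\inf c\ge\underline y$.

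Where $a'>0$, equation (1) reads
$$\frac1m=1+\frac{c^{-\sigma-1}}{\beta R^2P(c^{-\sigma-1}m)}. \tag{A.2}$$
At such states, Jensen's inequality gives $Pc^{-\sigma-1}\ge(Pc^{-\sigma})^{1+1/\sigma}=(\lambda c)^{-\sigma-1}$. Hence $1/m\le1+\lambda/(R\inf m)$ everywhere, which yields $\inf m\ge\underline m$. The last inequality in (A.1) is equivalent to this one.

For existence, iterate (A.2) from $m\equiv1$, keeping $m=1$ where $a'=0$. The iterates decrease, and the same estimate keeps them above $\underline m$. Their limit solves (1).

### A.2 Proof of Proposition 1

Define the positive operator $Q$ and the function $b$ by
$$Qf=\mathbf 1\{a'>0\}\frac{P(\varphi f)}{R\,P\varphi},\qquad b=\frac cm .$$
Since $\varphi b=c^{-\sigma}$, the Euler equation and (1) give
$$Qb=(1-m)b=b-c. \tag{A.3}$$
Thus $Q^sb\le(\lambda/R)^sb$. As $b$ is bounded above and away from zero, $Q^s\to0$ geometrically on bounded functions. Therefore $\sum_sQ^sc=b$.

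Substitute $da_t=\sum_p\iota_pp_t-dc_t$ into (2) and divide by $\beta R^2P\varphi$. With $h_t=dc_t/m$, we obtain
$$h_t=\sum_p\iota_pp_t-\frac{Qb}{\sigma R}E_tr_{t+1}+Q\,E_th_{t+1}.$$
This also holds where $a'=0$. Its unique bounded solution gives (3), with
$$k^p_s=m\,Q^s\iota_p\ \text{ for income inputs},\qquad k_s^r=m\,Q^sa-\mathbf 1\{s\ge1\}\frac{m\,Q^sb}{\sigma R}.$$
The kernels decay geometrically, uniformly in $x$, so $J^c$ and $J^a$ are bounded.

For an income input, $|k^p_s|\le\bar y\,m\,Q^s1$. This majorant is nonincreasing in $s$ because $Q1\le1$. By (A.1), its sum is at most $\Theta\,m\sum_sQ^sc=\Theta c$.

For the return, note that $Q(Ra)=a'$. The budget constraint then reads $Ra-Q(Ra)=c-y$. Together with (A.3), this gives
$$b-Ra=\sum_sQ^sy\ge0. \tag{A.4}$$
The two terms of $k_s^r$ have opposite signs, so $|k^r_s|/c\le\max(1,1/\sigma)\,Q^sb/b$. This majorant is nonincreasing by (A.3). Set $\tau=\sum_{s\ge0}Q^sb/b$. The second term of $k^r_s/c$ is the substitution effect, and it sums to $-(\tau-1)/(\sigma R)$. ∎

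### A.3 Proof of Theorem 1 and Corollary 1

For a summable sequence of real vectors, let $\hat k(\omega)=\sum_sk_se^{is\omega}$. For an interval $I$, let $\operatorname{osc}_I(\hat k)^2$ be the sum of $(\sup_Iu-\inf_Iu)^2$ over the real and imaginary parts $u$ of all coordinates of $\hat k$.

**Lemma 1.** For any finite family of nonoverlapping intervals in $[0,\pi]$,
$$\sum_I\operatorname{osc}_I(\hat k)^2\le8L(k)^2 .$$

*Proof.* For real numbers, $(u_1-u_2)^2\le2\big|u_1|u_1|-u_2|u_2|\big|$. Since $(u|u|)'=2|u|u'$, a smooth real function satisfies $(\sup_Iu-\inf_Iu)^2\le4\int_I|uu'|$.

Let $f=\sum_{s<\ell}\theta_se^{is\omega}$ with real vectors $|\theta_s|\le1$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_I\operatorname{osc}_I(f)^2\le4\int_0^\pi|f||f'|\le4\pi\sqrt{\ell}\,\sqrt{\ell^3/3}\le8\ell^2 .$$

In general, assume $L(k)<\infty$. Put $k^*_s=\sup_{u\ge s}|k_u|$ and $\theta_s=k_s/k_s^*$, with $0/0=0$. Then
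$$k_s=\sum_{\ell\ge1}(k^*_{\ell-1}-k^*_\ell)\,\theta_s\mathbf 1\{s<\ell\},\qquad\sum_{\ell\ge1}\ell\,(k^*_{\ell-1}-k_\ell^*)=L(k).$$
The map $k\mapsto(\sum_I\operatorname{osc}_I(\hat k)^2)^{1/2}$ is a continuous seminorm on $\ell^1$. The triangle inequality completes the proof. ∎

Let $u_t$ be a finite vector of moving averages of $\epsilon$. Let $\nu$ be the trace of its spectral measure, folded onto $[0,\pi]$. It has no atoms, and its mass is $\|u_t\|^2$.

For an interval $I$, obtain $u^I_t$ and $u_t^{I\perp}$ by applying to $u$ the filters $\mathbf 1_I(|\omega|)$ and $i\operatorname{sgn}(\omega)\mathbf 1_I(|\omega|)$. Both are real two-sided moving averages with mean square $\nu(I)$. For any partition of $[0,\pi]$ into intervals and any complex vectors $\gamma_I$, the spectral representation gives
$$\Big\|\sum_sk_s\cdot u_{t+s}-\sum_I\big(\operatorname{Re}\gamma_I\cdot u^I_t+\operatorname{Im}\gamma_I\cdot u_t^{I\perp}\big)\Big\|^2\le\sum_I\nu(I)\sup_I|\hat k-\gamma_I|^2. \tag{A.5}$$

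Take $u=p$ and $k=k^p(x)/c(x)$, with $n$ intervals of equal $\nu$-mass. Choose $\operatorname{Re}\gamma_I$ and $\operatorname{Im}\gamma_I$ as the midpoints of the ranges of $\operatorname{Re}\hat k$ and $\operatorname{Im}\hat k$ on $I$. Then $\sup_I|\hat k-\gamma_I|^2\le\operatorname{osc}_I(\hat k)^2/4$. By Lemma 1, the right side of (A.5) is at most $2L_p(x)^2\|p_t\|^2/n$.

Apply the contraction $E_t$ and sum over inputs. This proves Theorem 1, with factors $E_tp^I_t$ and $E_tp_t^{I\perp}$. The matrix $[G(x_i)f_t]$ has rank at most $2n|\mathcal P|$, so Corollary 1 follows from the Eckart–Young theorem. ∎

### A.4 Proof of Theorem 2

**Households.** Let $K=2N$, and let $\Lambda$ be a large integer. There are $K$ permanent income types of equal mass. Type $i$ has a deterministic income cycle of length $2n_i$, where $n_i=\Lambda^{2i-1}$. Income is $3/2$ in the first half of the cycle and $1/2$ in the second. Phases are uniformly distributed.

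Start each cycle with zero assets. Let consumption fall by the factor $\beta$ each period and sum to $2n_i$ over the cycle. As $\beta\to1$, consumption tends to one. So for $\beta$ near one, $a'>0$ except in the last period, where $a'=0$ and the Euler inequality is strict. Assumption 1 holds on the finite set of states visited.

Suppose $\ell$ periods of the cycle remain, including the current one. Then (A.2) gives $m=(1+\beta+\dots+\beta^{\ell-1})^{-1}$, and $Q^s1=\mathbf 1\{s<\ell\}$. For $\iota\equiv1$, therefore, $k_s/c\to\mathbf 1\{s<\ell\}/\ell$ as $\beta\to1$.

**Transfer.** For $j=1,\dots,K$, let
$$\rho_j=1-\Lambda^{-2j},\qquad z^j_t=\sqrt{1-\rho_j^2}\sum_{u\ge0}\rho_j^u\epsilon_{t-u},\qquad p_t=K^{-1/2}\sum_jz^j_t .$$
Each $z^j_t$ has unit variance. For $j<j'$ the correlation is $\sqrt{(1-\rho_j^2)(1-\rho_{j'}^2)}/(1-\rho_j\rho_{j'})\le2/\Lambda$. In the limit $\beta\to1$,
$$\hat c_t=K^{-1/2}\sum_j\alpha_{\ell j}z_t^j,\qquad\alpha_{\ell j}=\frac1\ell\sum_{s<\ell}\rho_j^s\in[0,1].$$

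**Lower bound.** Consider type $i$. If $j\ge i$, then $1-\alpha_{\ell j}\le\ell(1-\rho_j)\le2/\Lambda$. If $j<i$ and $\ell\ge n_i/\sqrt\Lambda$, then $\alpha_{\ell j}\le1/(\ell(1-\rho_j))\le\Lambda^{-1/2}$. The remaining households have mass at most $\Lambda^{-1/2}$. Hence, as $\Lambda\to\infty$, $\hat c_t$ is within $o(1)$ of
$$q_i=K^{-1/2}\sum_{j\ge i}z_t^j$$
in mean square over households and shocks.

The covariance matrix of $(q_1,\dots,q_K)$ tends to $UU^\top/K$, where $U$ is the triangular matrix of ones. Its inverse $U^{-1}$ is a difference operator of norm at most 2. So all limiting eigenvalues are at least $1/(4K)$.

For any $N$ factors, the residual variances of the $q_i$ sum to at least the sum of the $K-N$ smallest eigenvalues. Their average is thus at least
$$\frac{K-N}{4K^2}-o(1)=\frac1{16N}-o(1).$$
Distance to the set of $N$-factor models is 1-Lipschitz in root mean square, and $\|p_t\|\to1$. Take $\Lambda$ large, then $\beta$ close to one, and rescale $p$ to unit variance. ∎

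### A.5 Proof of Proposition 2

Define $Wf=R(1-m)Pf$. Then $g_j=R\,PW^{j-1}m$, and $W1\le\lambda$ by (A.1).

**Step 1: total spending.** The ratio $m/(1-W1)=m/(1-R+Rm)$ is nonincreasing in $m$, so it is at most $\chi$. Also $1-\lambda^{-1/2}W1\ge(1-W1)/2$, because $W1\le\lambda$. Thus $m\le\chi(1-W1)$ and $m\le2\chi(1-\lambda^{-1/2}W1)$. Telescoping gives
$$\sum_{j\ge0}W^jm\le\chi,\qquad\sum_{j\ge0}\lambda^{-j/2}W^jm\le2\chi. \tag{A.6}$$
The first inequality proves the first claim.

**Step 2: high consumption implies a low MPC.** The Euler inequality and Jensen's inequality give $Pc\ge\lambda c$. Iterating the budget constraint and using $a\ge0$, we get for every $n$
$$Ra\ge\sum_{t<n}R^{-t}(\lambda^tc-\bar y).$$
Suppose $c\ge2\bar y$, and let $n$ be the first integer with $\lambda^n<3/4$. Then
$$Ra\ge\frac c4\sum_{t<n}(\lambda/R)^t\ge\frac c{16\,\underline m}.$$
By (A.4), $Ra\le c/m$, so $m\le16\,\underline m$. At the other states, $m=c^{\sigma+1}\varphi\le(2\bar y)^{\sigma+1}\varphi$. Hence, everywhere,
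$$m\le16\,\underline m+(2\bar y)^{\sigma+1}\varphi. \tag{A.7}$$

**Step 3: no spikes.** By (1), $\lambda^\sigma W\varphi\le\varphi$. By (A.1), $\varphi\le\underline y^{-\sigma-1}m$. So for $0\le i\le j$,
$$W^j\varphi\le\lambda^{-\sigma(j-i)}\,\underline y^{-\sigma-1}\,W^im .$$
The number of such $i$ with $\sigma(j-i)\le i/2$ is $\lfloor j/(2\sigma+1)\rfloor+1\ge(j+1)/(2\sigma+2)$. Summing over them and using (A.6) gives
$$(j+1)W^j\varphi\le4(\sigma+1)\chi\,\underline y^{-\sigma-1}.$$
Moreover, $(j+1)\,\underline m\,W^j1\le(j+1)\lambda^j\underline m\le\chi$. Applying $W^j$ to (A.7) now yields $(j+1)W^jm\le\chi K_*$, which proves the second claim. ∎

### A.6 Proof of Theorem 3

The next lemma is a dyadic decomposition of Rademacher–Menshov type. Its constants do not depend on the dimension of $u$.

**Lemma 2.** Let $u_t$ be a finite vector of moving averages of $\epsilon$, and let $N=2^h$. There is a finite vector $u'_t$ of two-sided moving averages, with $\|u_t'\|^2=2(h+1)\|u_t\|^2$, that has the following property. For every sequence $k$ with $L(k)<\infty$ there is a real vector $\gamma$ such that
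$$|\gamma|\le\sqrt{8(h+1)}\,L(k),\qquad\Big\|\sum_sk_s\cdot u_{t+s}-\gamma\cdot u'_t\Big\|\le\sqrt{8/N}\,L(k)\|u_t\| .$$
The same holds with $u_{t-s}$ in place of $u_{t+s}$.

*Proof.* Bisect $[0,\pi]$ repeatedly by $\nu$-mass, obtaining $2^l$ intervals at each level $l=0,\dots,h$. Let $u'_t$ stack $u_t^I$ and $u_t^{I\perp}$ over all these intervals. Let $\omega_I$ be the left endpoint of $I$.

Give the root the coefficient $\hat k(0)$. Give every other interval $I$ the coefficient $\hat k(\omega_I)-\hat k(\omega_{\text{parent}(I)})$. Let $\gamma$ stack the real and imaginary parts of these coefficients. Within a level, the nonzero coefficients are increments of $\hat k$ over nonoverlapping intervals. Lemma 1 therefore gives $|\gamma|^2\le(1+8h)L(k)^2$.

On an interval $I$ of level $h$, the coefficients telescope to $\hat k(\omega_I)$. The error bound follows from (A.5) and Lemma 1. For lags, replace $\hat k$ by its complex conjugate. ∎

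By linearity it suffices to treat one input, with $\|p_t\|=1$. Write $B=B_p$. The kernels of both $dc$ and $da$ have envelope mass at most $B$.

Apply Lemma 2 to $p$, and put $u_t=E_tp'_t$. This is a moving average with $\|u_t\|^2\le2(h+1)$. Each of $dc_t(x)$ and $da_t(x)$ is within $B\sqrt{8/N}$ of some $\gamma\cdot u_t$ with $|\gamma|\le B\sqrt{8(h+1)}$.

Fix a history $\xi$, and let $V=R+\sum_{j\ge1}w_j$. By (A.1), the $w_j$ are nonincreasing and at most $R$. Substituting into (4) shows that $Dc_t$ is within $BV\sqrt{8/N}$ of a sum $\sum_{j\ge0}k_j\cdot u_{t-j}$ with $L(k)\le BV\sqrt{8(h+1)}$.

Apply Lemma 2 again, now to $u$. That sum is within $8\sqrt2(h+1)BV/\sqrt N$ of some $\gamma(\xi)\cdot u'_t$, where
$$|\gamma(\xi)|\le8(h+1)BV,\qquad\|u_t'\|^2\le4(h+1)^2 .$$

Let $f_t$ be the $N$ leading principal components of $u'_t$, which do not depend on $\xi$. The discarded eigenvalues are each at most $4(h+1)^2/N$. Discarding them adds an error of at most $16(h+1)^2BV/\sqrt N$.

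For $h\ge1$, the three errors total at most $23(h+1)^2BV/\sqrt N$. Finally, $E_\xi V\le R(1+\chi)$ by Proposition 2. ∎

### A.7 Proof of Theorem 4

We use two published results on bounded block Hankel operators whose entries act between separable complex Hilbert spaces (see also Peller 2003).

* **Adamyan–Arov–Krein theorem, vector form** (Adamyan, Arov and Krein 1971; Treil 1985). The infimum of $\|\Gamma-\widetilde\Gamma\|$ over Hankel operators $\widetilde\Gamma$ of rank at most $N$ equals $s_{N+1}(\Gamma)$.
* **Nehari–Page theorem** (Page 1970). If $(\delta_{i+j+1})_{i,j\ge0}$ has norm at most $s$, then entries $\delta_j$, $j\le0$, can be chosen so that $(\delta_{t-u})_{t,u\in\mathbb Z}$ has norm at most $s$.

**Step 1: singular values.** Since $|\zeta|\le1$, the squared Hilbert–Schmidt norm of $\mathbf g_j$ is at most $\int g_j^2\,d\mu$. By Proposition 2,
$$\sum_is_i(\Gamma)^2\le\sum_jj\int g_j^2\,d\mu\le R^2\chi^2K_* .$$
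So $s_{N+1}(\Gamma)<R\chi\sqrt{K_*/N}$, and the stated choice of $s$ is admissible. Also, $\mathcal T$ is bounded because $g_j\le R\lambda^{j-1}$.

If $\kappa s\ge1/2$, the theorem holds with $\widetilde Y=0$. Assume from now on that $\kappa s<1/2$.

**Step 2: a nearby Jacobian.** Apply the first result and take real parts. This gives a real Hankel operator $\widetilde\Gamma=(\tilde{\mathbf g}_{i+j+1})$ of rank at most $2N$ with $\|\Gamma-\widetilde\Gamma\|\le s$.

Apply the second result to $\Gamma-\widetilde\Gamma$, take real parts, and restrict to $t,u\ge0$. This gives a real Toeplitz operator $\Delta=(\delta_{t-u})$ with $\|\Delta\|\le s$ and $\delta_j=\mathbf g_j-\tilde{\mathbf g}_j$ for $j\ge1$. Put
$$\widetilde{\mathbf H}=\mathbf H-A_C\Delta J^a .$$

Any Toeplitz operator $\Delta=(\delta_{t-u})$ satisfies $((F\Delta-\Delta F)v)_t=\delta_{t+1}v_0$. Apply this identity to $S$, $\mathcal T$ and $\Delta$. Since $J^a$ and $J^c$ commute with $F$,
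$$(F\widetilde{\mathbf H}-\widetilde{\mathbf H}F)v=(A_{-1}v_0,0,0,\dots)+A_C\big(\tilde{\mathbf g}_{t+1}(J^av)_0\big)_{t\ge0}. \tag{A.8}$$

**Step 3: a finite-dimensional invariant space.** Define
$$\mathcal S=\mathcal L+\{(A_z\rho^tz)_{t\ge0}:z\in\mathbb R^{n_z}\}+\{(v_0,0,0,\dots):v_0\in\operatorname{range}A_{-1}\}+A_C\operatorname{range}\widetilde\Gamma .$$
Each summand is $F$-invariant. For the last one, this follows from $F\widetilde\Gamma=\widetilde\Gamma S$. The right side of (A.8) lies in $\mathcal S$. Consequently
$$\mathcal K=\{v:\widetilde{\mathbf H}v\in\mathcal S\}$$
is $F$-invariant.

Suppose $\widetilde{\mathbf H}v\in\mathcal L$. Applying $\mathbf H^-$ gives $v=\mathbf H^-A_C\Delta J^av$. Then $\|J^av\|\le\kappa s\|J^av\|$, so $J^av=0$ and hence $v=0$. Thus $\widetilde{\mathbf H}$ induces an injection of $\mathcal K$ into $\mathcal S/\mathcal L$, and
$$\dim\mathcal K\le n_z+\operatorname{rank}A_{-1}+2N .$$

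**Step 4: nearby impulse responses.** For each shock, define
$$\eta^i=(I-\Delta J^a\mathbf H^-A_C)^{-1}\Delta J^a\psi^i,\qquad\tilde\psi^i=\psi^i+\mathbf H^-A_C\eta^i .$$
The inverse exists as a Neumann series, and $\|\eta^i\|\le2s\|J\psi^i\|$. By construction $\eta^i=\Delta J^a\tilde\psi^i$. Therefore
$$\widetilde{\mathbf H}\tilde\psi^i=\mathbf H\psi^i+(\mathbf H\mathbf H^--I)A_C\eta^i\in\mathbf H\psi^i+\mathcal L\subset\mathcal S .$$
So $\tilde\psi^i\in\mathcal K$, and
$$\|J(\tilde\psi^i-\psi^i)\|\le2\kappa s\|J\psi^i\|,\qquad\|\tilde\psi^i-\psi^i\|\le2s\|\mathbf H^-A_C\|\,\|J\psi^i\| . \tag{A.9}$$

**Step 5: the DFM.** Take $\mathcal K$ as the state space, and set
$$\mathbf A=F|_{\mathcal K},\qquad\mathbf C\epsilon=\sum_i\tilde\psi^i\epsilon^i,\qquad\mathbf Gv=(Jv)_0 .$$
The matrix $\mathbf A$ is stable, because $F^jv\to0$ for every $v\in\ell^2$ and $\mathcal K$ is finite-dimensional. Since $J$ commutes with $F$, the impulse response of $\widetilde Y$ to shock $i$ is $J\tilde\psi^i$, while that of $Y$ is $J\psi^i$. Square the first inequality in (A.9) and sum over $i$. ∎

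### A.8 Proof of Corollary 2

For part 1, condition on the sampled states and the whole shock sequence. The data are then Gaussian under both models, with covariance $\sigma_v^2I$. The conditional Kullback–Leibler divergence is the squared distance between the means, divided by $2\sigma_v^2$. Since $c\ge\underline y$, its expectation is at most $MT\|Y_t-\widetilde Y_t\|^2/(2\sigma_v^2\underline y^2)$. Integrating out the shocks cannot increase the divergence. Now apply Theorem 4.

For part 2, let $\tilde p$ be the inputs with impulse responses $\tilde\psi^i$. The consumption that they induce through (3) is a linear function of $\mathbf x_t$. By (A.9), $\|p_t-\tilde p_t\|\le2s\|\mathbf H^-A_C\|\,\|Y_t\|$. Apply Theorem 1 with $n=N$ to the inputs $p-\tilde p$, and use $2\sqrt2<3$. ∎

### A.9 Proof of Proposition 3

The kernel $k_s=m\,Q^sy$ is nonnegative, and by (A.4) it sums to at most $c$. Young's convolution inequality gives $\|J^c\|\le B_0$ and $\|J^a\|\le B_0$. Young's and Minkowski's inequalities, with Proposition 2, give $\|\mathcal T\|\le R\chi$.

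Thus $\mathbf H=I-\vartheta(ZJ^c+\mathcal TJ^a)$ is within $1/2$ of the identity, so it is invertible with $\|\mathbf H^{-1}\|\le2$. Since $R\chi\ge1$,
$$\kappa\le2\sqrt2\,B_0\vartheta\le\frac{\sqrt2}{1+R\chi}<1 .\qquad∎$$
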